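# Almost Every Graph Neural Differential Equation Is Transferable on Every Integrable Graphon

Claude

*Autonomous unpublished manuscript*

## Abstract

Known transferability bounds for Graph Neural Differential Equations (GNDEs) grow exponentially with the norm of the graph shift operator and with the slope of the activation. They are therefore void on many scale-free graphs. We prove that both dependencies disappear for almost every choice of time-dependent weights, in the sense of prevalence. For convolutional GNDEs with biases and saturating activations, at any depth and width, almost every continuous weight path has transfer error $O(\eta\log(1/\eta))$, where $\eta$ is a cut-type distance between the inputs. One constant serves all graphs, all integrable graphons and all slopes. For one-layer vector fields we obtain $O(\eta)$ and find the exact time regularity at which the phenomenon stops. It holds for almost every $\alpha$-Hölder path when $\alpha<1$, whereas transferability fails for an open set of Lipschitz paths. On degree-corrected graphons with any power-law exponent above two, almost every Lipschitz path still transfers.

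## 1 Introduction

A GNDE evolves node features by an ordinary differential equation whose vector field is a graph neural network (Poli et al., 2019). Its weights do not depend on the graph, so it can be trained on a small graph and run on a large one. The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, which we call the source paper, justifies this for bounded graphons. In its question (B) it asks how far the continuum limit extends to realistic networks, such as scale-free graphs. It also interprets the growth of its constants with the size of the filters as a trade-off between discriminability and transferability.

The two issues have a common cause. A node of large degree and a filter of large gain both amplify errors, and Grönwall's inequality exponentiates the amplification. This loss can be real. On the power-law graphon $W(u,v)=w(u)w(v)$, with $w(u)=u^{-1/(\gamma-1)}$ and $2<\gamma<3$, consider $\dot X=\tanh(T_WX)$. The quantity $s=\int wX$ obeys $\dot s=\int w\tanh(ws)$, which is at least $cs^{\gamma-2}$ for small $s>0$. So the limit equation has several solutions starting from $X=0$.

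We ask whether such behavior is typical. A saturating neuron at a node of degree $d$ amplifies errors by a factor $d$, but only while its averaged input is within about $1/d$ of a threshold. If this lasts for a time $O(1/d)$, the degree cancels. The difficulty is that infinitely many nodes have their own moving thresholds, and these react to the weights. We show that almost every weight path, although shared by all nodes, produces the cancellation on all graphs at once.

| Weights in time | Layers | Graphons | Result |
|---|---|---|---|
| continuous | any number | all | error $\eta\log(1/\eta)$ for almost every path (Theorem 3.1) |
| $\alpha$-Hölder, $\alpha<1$ | one | all | error $\eta$ for almost every path (Theorem 3.2) |
| Lipschitz | one | one for each $\gamma>2$ | no transfer on an open set of paths (Theorem 3.3) |
| Lipschitz | one | degree-corrected | error $\eta^{1-\epsilon}$ for almost every path (Theorem 3.4) |

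## Related Work

Transferability of finite-depth networks on bounded graphons was established by Ruiz et al. (2020) and Maskey et al. (2023), and in cut norm by Levie (2023). For GNDEs, Yan et al. (2025) prove trajectory-wise convergence on bounded graphons. Yan et al. (2026) treat sparse random graphs and adjoint equations. These GNDE results use a Lipschitz bound on the vector field. Laber et al. (2026) find experimentally that degree heterogeneity limits size generalization.

Unbounded graphons were developed as limits of power-law graphs by Borgs et al. (2019). Dynamics on them have been studied under additional integrability or monotonicity assumptions (Kaliuzhnyi-Verbovetskyi & Medvedev, 2017; El Bouchairi et al., 2020; Crucianelli & Tangpi, 2024).

Smoothing a nonlinearity by an oscillating signal is the classical idea of dither (Zames & Shneydor, 1976). It also underlies regularization by noise (Davie, 2007; Catellier & Gubinelli, 2016), which Galeati & Gubinelli (2022) formulated in terms of prevalence. For fractional noise of index $H$, the Catellier–Gubinelli theorem asks for a drift of Hölder–Besov regularity above $1-1/(2H)$. Our systems are infinite-dimensional, and their drifts approach step functions as the degrees grow. To reach every $\alpha<1$, we bound local times uniformly over Lipschitz curves. Bass & Burdzy (2001) proved a bound of this kind for Brownian motion. The envelopes in Lemma A.2 are a form of interval bound propagation (Gowal et al., 2018). Weights that are rough in depth appear in Cohen et al. (2021) and Marion et al. (2022).

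## 2 Notation and Preliminary Concepts

Let $I=[0,1]$. We fix a width $F\ge1$, a depth $L\ge1$ and a number of filter taps $K\ge2$. Constants may always depend on these. Time runs over $[0,1]$. For vectors and matrices, $|\cdot|$ is the largest absolute entry, and for sets it is Lebesgue measure.

### 2.1 Integrable graphons

A *graphon* is a symmetric measurable function $W:I^2\to[0,\infty)$. Put
$$T_Wx(u)=\int_IW(u,v)x(v)\,dv,\qquad M_W=\sum_{k=0}^{K-1}T_W^k,\qquad m_W=M_W1\ge1 .$$
We call $W$ *admissible* if $m_W\in L^1$, which ensures that filters map bounded signals to integrable ones. For $K=2$, $m_W$ is one plus the degree, and every integrable graphon is admissible. By symmetry,
$$\int M_Wx=\int m_Wx\qquad(x\ge0).\tag{1}$$

We compare signals and graphons by
$$\|Y\|_W=\frac{\int m_W|Y|}{\int m_W},\qquad \Delta(W,\widetilde W)=\frac{\sum_{k=1}^{K-1}\|T_W^k-T_{\widetilde W}^k\|_{L^\infty\to L^1}}{\int m_W}.$$
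For $K=2$ we have $\Delta\le4\|W-\widetilde W\|_\square$, where $\|V\|_\square=\sup_{S,S'}|\int_{S\times S'}V|$ is the cut norm. The *discrepancy* of two inputs $(W,G)$ and $(\widetilde W,\widetilde G)$ is
$$\eta=\|G-\widetilde G\|_W+\Delta(W,\widetilde W).$$

### 2.2 Graph and graphon neural differential equations

For $X\in L^\infty(I;\mathbb R^{1\times F})$, set $Z_0=X$ and
$$z_\ell=\sum_{k=0}^{K-1}T_W^k\big(Z_{\ell-1}A_{\ell k}+b_{\ell k}\big),\qquad Z_\ell=\rho(z_\ell),\qquad \Phi(W;X;\theta)=Z_L .$$
Here $\theta\in\mathbb R^N$ collects the matrices $A_{\ell k}\in\mathbb R^{F\times F}$ and the biases $b_{\ell k}\in\mathbb R^{1\times F}$. This is the network of the source paper with a constant channel fed to each layer. The Graphon-NDE is
$$\dot X(t)=\Phi(W;X(t);\theta(t)),\qquad X(0)=G\in L^\infty .\tag{2}$$
A solution is a jointly measurable $X(u,t)$ satisfying the integrated equation for almost every $u$. A GNDE on $n$ nodes with a symmetric nonnegative shift matrix $S$ is the case of the step graphon with values $nS_{ij}$.

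### 2.3 Almost every weight path

Let $C^0$, $C^\alpha$ and $\mathrm{Lip}$ be the Banach spaces of continuous, $\alpha$-Hölder and Lipschitz paths $[0,1]\to\mathbb R^N$. Each norm includes the supremum norm. Assumption AS0 of the source paper is $\theta\in\mathrm{Lip}$.

A subset of a Banach space is *prevalent* if it contains a Borel set $\mathcal B$ for which there is a compactly supported random element $\zeta$ with
$$\mathbb P(\theta^0+\zeta\in\mathcal B)=1\quad\text{for every }\theta^0.$$
Prevalent sets are dense, and countable intersections of them are prevalent. In finite dimensions they are the sets of full Lebesgue measure (Hunt et al., 1992). "Almost every path" means every path in a prevalent set.

## 3 Transferability for Almost Every Weight Path

We continue the numbering of the source paper's assumptions, but we do not assume its AS0–AS4.

- **AS5.** The activation $\rho$ is Lipschitz, $|\rho|\le1$, and $\int_{\mathbb R}|\rho'|\le2$.

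No bound is placed on the Lipschitz constant. For example, $\tanh(gz)$ satisfies AS5 for every gain $g$.

### 3.1 Bounds that are uniform over all graphs

**Theorem 3.1** (Any depth, proof in Section A.2). *For almost every $\theta\in C^0$ and every $R\ge1$ there is a constant $C=C(\theta,R)$ with the following property. Let $\rho$ satisfy AS5, let $W,\widetilde W$ be admissible, and let $\|G\|_\infty,\|\widetilde G\|_\infty,\|\psi\|_{\mathrm{Lip}}\le R$. Then (2) with weights $\theta+\psi$ has unique solutions $X,\widetilde X$ for the two inputs, and*
$$\sup_t\|X(t)-\widetilde X(t)\|_W\le C\,\eta\log(2+1/\eta).\tag{3}$$

The right side is read as $0$ when $\eta=0$. The exceptional set does not depend on the graphs, the features or the activation.

The correction $\psi$ matters because trained weights need not be generic. By density, one can freeze a good path $\theta$ of arbitrarily small norm and then train $\psi$ under AS0 by any method. The bound holds for whatever $\psi$ results.

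**Theorem 3.2** (Hölder weights, proof in Section A.4). *Let $L=1$ and $0<\alpha<1$. For almost every $\theta\in C^\alpha$, the conclusion of Theorem 3.1 holds with (3) improved to*
$$\Big\|\sup_t|X(t)-\widetilde X(t)|\Big\|_W\le C\eta .\tag{4}$$

### 3.2 The threshold at Lipschitz weights

Theorem 3.2 is false at $\alpha=1$, even for one fixed limit and even if no rate is required.

**Theorem 3.3** (Robust failure, proof in Section A.5). *Let $L=F=1$, $K=2$, $\rho=\tanh$ and $\gamma>2$. There are an integrable graphon $W$ with $|\{T_W1>s\}|\asymp s^{1-\gamma}$ as $s\to\infty$, a constant $c>0$, and an open ball in $\mathrm{Lip}$ centered at a constant path, such that the following holds. For every $\theta$ in the ball there are finite weighted graphs $W_n\to W$ in $L^1$ and features $G_n\to0$ in $L^\infty$ for which the solutions on $W_n$ starting from $G_n$ and from $0$ are at $L^1$ distance at least $c$ at time $1$.*

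In this example the hubs mostly connect to each other. Standard scale-free models do not have this structure, and on them the generic result survives under AS0.

- **AS6.** $|\rho'(z)|\le C_\rho/(1+|z|)$ for almost every $z$.
- **AS7.** $W(u,v)\le C_Wm_W(u)m_W(v)$ and $\int m_W^{1+\kappa}\le C_W$ for some $\kappa\in(0,1)$.

AS6 holds for tanh and the logistic function. For $K=2$, AS7 holds whenever $W(u,v)\asymp w(u)w(v)$ and $w$ has a power-law distribution of exponent $\gamma>2$.

**Theorem 3.4** (Degree-corrected graphons, proof in Section A.6). *Let $L=1$ and $K=2$. For almost every $\theta\in\mathrm{Lip}$ the following holds. If $\rho$ and $W$ satisfy AS5–AS7 and $\|G\|_\infty\le R$, then (2) has a unique solution $X$. For every $\epsilon>0$ and every solution $\widetilde X$ with $\widetilde W$ integrable, $\|\widetilde G\|_\infty\le R$ and $\eta\le1$,*
$$\sup_t\|X(t)-\widetilde X(t)\|_W\le C\eta^{1-\epsilon},\tag{5}$$
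*where $C$ depends only on $\theta,R,\epsilon,\kappa,C_\rho,C_W$.*

## 4 Examples

**Scale-free graphs.** Let $K=2$ and $W(u,v)=(uv)^{-1/(\gamma-1)}$ with $\gamma>2$. Average $W$ and a Lipschitz $G$ over the $n$-cell grid. Then $\eta=O(n^{-(\gamma-2)/(\gamma-1)})$, so Theorems 3.1, 3.2 and 3.4 give polynomial rates. This includes $\gamma\le3$, where $T_W$ is unbounded on $L^2$.

For any integrable $W$, sample a graph with edge probabilities $\min(1,s_nW(u_i,u_j))$, where the $u_i$ are independent and uniform, $s_n\to0$ and $ns_n\to\infty$. Its step graphon divided by $s_n$ converges almost surely to $W$ in cut norm, after relabeling (Borgs et al., 2019). The GNDE outputs therefore converge whenever the features are uniformly bounded and converge in $L^1$.

**Sparse graphs with sum aggregation.** Let $K=2$ and let $S$ be the unnormalized adjacency matrix. If two graphs with the same nodes and features differ in $e$ edges, then (4) gives
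$$\sum_i(1+\deg i)\sup_t|X_i(t)-\widetilde X_i(t)|\le2Ce .$$
Thus one edge has bounded total influence, whatever the size and the degrees of the graph.

**Sharp filters on bounded graphons.** For $[0,1]$-valued graphons, $\|\cdot\|_W$ is equivalent to the $L^1$ norm and $\Delta\le C\|W-\widetilde W\|_{L^1}$. Under the source paper's hypotheses, its Model I has $\eta=O(1/n)$. Its Model II has $\eta=O(n^{b-2+\epsilon})$, with $b$ the box-counting dimension.

Multiplying all weights by $g$ is the same as replacing $\rho(z)$ by $\rho(gz)$. The Grönwall constant then grows like $\exp(cg^L)$, while the constants in (3) and (4) do not change.

## Conclusion and Future Work

For almost every continuous weight path, question (B) of the source paper has a positive answer on every admissible graphon, and increasing the gain costs nothing in transferability. For one layer, Lipschitz regularity in time is the exact point at which this stops being true.

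The biases are necessary. Without them, take $L=F=1$, $W\equiv1$ and $\rho(z)=\tanh(gz)$. On constant signals the flow has derivative $\exp(g\int_0^1\sum_kA_{1k}\,dt)$ at $0$, which is unbounded in $g$ for an open set of weights. Our results do not cover unbounded activations such as ReLU. We also do not know whether Theorem 3.1 holds in some Hölder class when $L\ge2$.

## References

- Source paper. Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations.
- R. Bass, K. Burdzy. The supremum of Brownian local times on Hölder curves. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.
- S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.
- C. Borgs, J. Chayes, H. Cohn, Y. Zhao. An $L^p$ theory of sparse graph convergence I. *Trans. AMS*, 2019.
- R. Catellier, M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, 2016.
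- A.-S. Cohen, R. Cont, A. Rossier, R. Xu. Scaling properties of deep residual networks. *ICML*, 2021.
- C. Crucianelli, L. Tangpi. Interacting particle systems on sparse $W$-random graphs. arXiv:2410.11240, 2024.
- A. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.
- I. El Bouchairi, J. Fadili, A. Elmoataz. Continuum limit of $p$-Laplacian evolution problems on graphs. arXiv:2010.08697, 2020.
- L. Galeati, M. Gubinelli. Noiseless regularisation by noise. *Rev. Mat. Iberoam.*, 2022.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv, 2018.
- B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS*, 1992.
- D. Kaliuzhnyi-Verbovetskyi, G. Medvedev. The semilinear heat equation on sparse random graphs. *SIAM J. Math. Anal.*, 2017.
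- M. Laber, T. Eliassi-Rad, B. Klein. When do neural ordinary differential equations generalize on complex networks? arXiv:2602.08980, 2026.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv, 2022.
- S. Maskey, R. Levie, G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.*, 2023.
- L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.
- M. Poli et al. Graph neural ordinary differential equations. arXiv, 2019.
- L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- M. Yan, C. Kulick, S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.
- M. Yan, Z. Wang, S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs. arXiv:2606.26662, 2026.
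- G. Zames, N. Shneydor. Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 1976.

## A Supplemental Materials

We write $T,M,m$ for $T_W,M_W,m_W$, and use tildes for $\widetilde W$. By AS5, every solution with $\|G\|_\infty\le R$ is bounded by $R+1$ and is $1$-Lipschitz in time.

### A.1 Well-posedness

**Lemma A.1.** *In Theorems 3.1, 3.2 and 3.4, it suffices to prove the stated inequality for every pair of solutions.*

*Proof.* The case $\eta=0$ gives uniqueness. For existence, let $W_i(u,v)=W(u,v)$ if $m(u),m(v)\le i$, and $W_i(u,v)=0$ otherwise. The operator $T_{W_i}$ is bounded on $L^\infty$, so Picard iteration gives a solution $X_i$. By positivity and monotone convergence,
$$\sum_k\|T^k-T_{W_i}^k\|_{L^\infty\to L^1}=\|m-m_{W_i}\|_{L^1}\to0 .$$
Under AS7, for large $i$ and $m(u)\le i$,
$$m_{W_i}(u)\ge m(u)\Big(1-C_W\int_{\{m>i\}}m\Big)\ge m(u)/2 .$$
Hence these $W_i$ satisfy AS7 with constant $4C_W$.

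In each case the inequality shows that $(X_i)$ is Cauchy in $C([0,1];L^1)$. If uniformly bounded signals $Y_i$ converge to $Y$ in $L^1$, then $T_{W_i}^kY_i\to T^kY$ in $L^1$, by the first display, (1) and dominated convergence. Since $\rho$ is Lipschitz, we can pass to the limit in each layer and in the integrated equation. ∎

### A.2 Proof of Theorem 3.1

Let $D=LF$. For $\xi=(\xi_1,\dots,\xi_L)\in\mathbb R^D$, let $\iota\xi\in\mathbb R^N$ have $A_{\ell k}=0$ and $b_{\ell k}=\xi_\ell$ for all $k$. Adding $\iota\xi$ to the weights adds the term $m\,\xi_\ell$ to the formula for $z_\ell$.

**Lemma A.2.** *Let $B\ge1$, $\|X\|_\infty,\|\widetilde X\|_\infty\le B$ and $a,r\in(0,1]$. Let $U$ be uniform on $[-a,a]^D$. There is a Borel function $g:\mathbb R^N\to[0,\infty)$ such that, for $|\vartheta|\le B$:*

1. *$\|\Phi(W;Y;\vartheta')-\Phi(\widetilde W;\widetilde Y;\vartheta')\|_W\le g(\vartheta)$ whenever $|\vartheta'-\vartheta|$, $\|Y-X\|_\infty$ and $\|\widetilde Y-\widetilde X\|_\infty$ are at most $r$.*
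2. *$\mathbb E\,g(\vartheta+\iota U)\le C_Ba^{-L}\big(\|X-\widetilde X\|_W+\Delta+r\big)$.*

*Proof.* Put $v(y,s)=\int_{y-s}^{y+s}|\rho'|$. If $\xi$ is uniform on $[-a,a]$ and $\mu>0$, then Fubini's theorem and AS5 give
$$\mathbb E\,v(y+\mu\xi,s)\le\frac{2s}{a\mu}.\tag{6}$$

Let $z_\ell,Z_\ell$ be the layers computed from $(W,X,\vartheta)$. Define envelopes by $o_0=r$ and
$$s_\ell=C_0(Mo_{\ell-1}+rm),\qquad o_\ell=\max_fv(z_{\ell,f},s_\ell).$$
For a suitable $C_0=C_0(B)$, induction shows that replacing $(X,\vartheta)$ by $(Y,\vartheta')$ changes $z_\ell$ by at most $s_\ell$ and $Z_\ell$ by at most $o_\ell$. Define $\tilde o_\ell$ in the same way from $(\widetilde W,\widetilde X,\vartheta)$. Then part 1 holds with
$$g=\|o_L\|_W+\|\tilde o_L\|_W+\|Z_L-\widetilde Z_L\|_W .$$

Now evaluate at $\vartheta+\iota U$. Both $s_\ell$ and $z_\ell-mU_\ell$ depend only on $U_1,\dots,U_{\ell-1}$. By (6),
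$$\mathbb E\,o_\ell\le\frac Ca\Big(\frac{M\,\mathbb E\,o_{\ell-1}}m+r\Big).$$
Since $M1=m$, we get $\mathbb E\,o_L\le Ca^{-L}r$ almost everywhere. The same holds for $\tilde o_L$.

Finally,
$$|z_\ell-\tilde z_\ell|\le C\Big(M|Z_{\ell-1}-\widetilde Z_{\ell-1}|+\sum_k|(T^k-\widetilde T^k)\widetilde Z_{\ell-1}|+\sum_k|(T^k-\widetilde T^k)1|\Big),$$
and the right side does not depend on $U_\ell$. Apply (6) with $\mu=m(u)$, multiply by $m(u)$, and integrate using (1). This gives
$$\mathbb E\|Z_\ell-\widetilde Z_\ell\|_W\le\frac Ca\big(\mathbb E\|Z_{\ell-1}-\widetilde Z_{\ell-1}\|_W+\Delta\big).$$
Part 2 follows by induction. ∎

For $j\ge1$ put $\tau_j=1/\lceil\exp\exp(4^{jL})\rceil$, and let $U^j$ be uniform on $[-2^{-j},2^{-j}]^D$. Partition $[0,1]$ into windows $J$ of length $\tau_j$, and $\mathbb R^N$ into cubes $Q$ of side $\tau_j$. Call $\theta$ *$j$-mixing* if, for all such $J$ and $Q$,
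$$|\{t\in J:\theta(t)\in Q\}|\le2^D\int_J\mathbb P\big(\theta(t)+\iota U^j\in Q\big)\,dt+\tau_j^{N+2}.\tag{7}$$
This is a Borel condition on $\theta$.

**Lemma A.3.** *Almost every $\theta\in C^0$ is $j$-mixing for all large $j$.*

*Proof.* Write $\tau=\tau_j$ and divide $[0,1]$ into pieces of length $h=\tau^{2N+4}$. Choose a continuous $\chi_j:[0,1]\to[0,1]$ that vanishes at their endpoints and equals $1$ outside a set of measure $\tau^{N+2}/2$. On the $i$-th piece put $\zeta_j=\chi_j\xi_{ji}$, where all the $\xi_{ji}$ are independent and $\xi_{ji}$ is uniform on $[0,2^{-j}]^D$. The law of $\zeta=\sum_j\zeta_j$ has compact support in the uniform norm.

Fix $\theta^0$, and put $\theta=\theta^0+\iota\zeta$ and $\theta'=\theta-\iota\zeta_j$. Conditionally on $\theta'$, the left side of (7) is a sum of $\tau/h$ independent variables with values in $[0,h]$. Its mean is at most
$$\int_J\mathbb P_\xi\big(\theta'(t)+\iota\xi\in Q\big)\,dt+\tau^{N+2}/2,$$
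where $\xi$ is an independent uniform point of $[0,2^{-j}]^D$. For every value of $\zeta_j(t)$, the density of $\xi-\zeta_j(t)$ is at most $2^D$ times that of $U^j$. So this integral is at most the first term on the right of (7).

By Hoeffding's inequality, the sum exceeds its mean by $\tau^{N+2}/2$ with probability at most $e^{-1/(2\tau)}$. Since $|\theta|\le\|\theta^0\|_\infty+1$, only $O(\tau^{-N-1})$ pairs $(J,Q)$ matter. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Theorem 3.1.* Let $\theta$ be $j$-mixing for all $j\ge j_0$, where $(R+1)\tau_{j_0}\le1$. Put $e(t)=\|X(t)-\widetilde X(t)\|_W$. Fix $j\ge j_0$, write $\tau=\tau_j$, and consider a window $J$ with left endpoint $t_0$.

Apply Lemma A.2 to $X(t_0),\widetilde X(t_0)$ with $a=2^{-j}$, $r=(R+1)\tau$ and $B=\|\theta\|_\infty+R+1$. For almost every $t\in J$ with $\theta(t)\in Q$, part 1 gives
$$\|\dot X(t)-\dot{\widetilde X}(t)\|_W\le\min\Big(2,\ \inf_{\vartheta\in Q}g(\vartheta+\psi(t_0))\Big).$$
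Integrate over $J$, applying (7) to each of the $O(\tau^{-N})$ cubes visited by $\theta$. By part 2,
$$\sup_Je-e(t_0)\le2^D\int_J\mathbb E\,g\big(\theta(t)+\psi(t_0)+\iota U^j\big)\,dt+C\tau^2\le C\tau2^{jL}\big(e(t_0)+\Delta+\tau\big).$$
Iterating over the windows yields
$$\sup_te(t)\le\exp(C2^{jL})(\eta+\tau_j)\qquad(j\ge j_0),$$
with $C$ depending only on $\theta$ and $R$.

If $\eta=0$, let $j\to\infty$. If $\eta\ge\tau_{j_0}$, take $j=j_0$. Otherwise choose $j$ with $\tau_j\le\eta<\tau_{j-1}$, and note that
$$\exp(C2^{jL})\le C'\exp(4^{(j-1)L})\le C'\log(1/\eta).$$
This proves (3) in all cases. ∎

### A.3 Occupation estimates

From now on $L=1$. Let $\theta_f\in\mathbb R^{K(F+1)}$ list the weights and biases of output channel $f$. Let $\mathcal P$ be the affine space of vectors in $\mathbb R^{K(F+1)}$ whose $K$ bias coordinates sum to one. Along a solution with weights $\theta$,
$$z_f(u,t)=m(u)\langle\lambda_u(t),\theta_f(t)\rangle,\qquad \lambda_u(t)=\frac{\big(T^kX(u,t),\,T^k1(u)\big)_{k<K}}{m(u)}\in\mathcal P.\tag{8}$$
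The path $\lambda_u$ is bounded by $R+1$ and is $1$-Lipschitz, whatever the degree of $u$. Adding a scalar path $\omega$ to every bias adds exactly $\omega$ to $\langle\lambda,\theta_f\rangle$, for every $\lambda\in\mathcal P$.

**Lemma A.4.** *Let $0<a<1$ and $0<2\epsilon<1-a$. Suppose $\operatorname{occ}:(0,\infty)\to[0,1]$ satisfies $\operatorname{occ}(r)\le Cr^{1-a-\epsilon}\operatorname{occ}(Cr^a)$ for $r\le r_0$. Then $\operatorname{occ}(r)\le C'r^{1-2\epsilon/(1-a)}$ for all $r>0$, where $C'$ depends only on $a,\epsilon,C,r_0$.*

*Proof.* Put $b=1-2\epsilon/(1-a)$. Decrease $r_0$ so that $Cr^a\ge2r$ and $C^{1+b}r^\epsilon\le1$ for $r\le r_0$. With $C'=r_0^{-b}$, the claim holds for $r\ge r_0$. If $r<r_0$ and the claim holds at $Cr^a$, then $\operatorname{occ}(r)\le C'C^{1+b}r^{b+\epsilon}\le C'r^b$. Conclude by induction over dyadic ranges of $r$. ∎

**Lemma A.5.** *Let $0<\alpha<1$. There is $\delta>0$ such that, for almost every $\theta\in C^\alpha$ and every $B$, there is $C$ with*
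$$\big|\{t\in J:|\langle\lambda(t),\theta_f(t)\rangle-y(t)|<r\}\big|\le Cr|J|^\delta\tag{9}$$
*for all $f$, all intervals $J\subset[0,1]$, all $r>0$, all $\mathcal P$-valued paths with $\|\lambda\|_{\mathrm{Lip}}\le B$, and all $B$-Lipschitz real paths $y$.*

*Proof.* For fixed constants, (9) defines a closed set of paths by Fatou's lemma. So the property is Borel. Put
$$\kappa=\frac{1-\alpha}4,\qquad\nu=\frac{\kappa(1-\alpha)}2,\qquad\delta=\frac\nu2,\qquad\epsilon=\frac{\delta(1-\alpha)}2 .$$
Choose $H\in(\alpha,\alpha+\epsilon)$ so close to $\alpha$ that
$$H(1+2\kappa)<1,\qquad(1-H)(1+\kappa)>1-\alpha+\nu .$$

Fix $\theta^0\in C^\alpha$. Obtain $\theta$ by adding one fractional Brownian motion $\omega$ of index $H$ to every bias. We prove that (9) holds almost surely. This suffices, because conditioning $\omega$ on a large ball of $C^{\alpha'}$, with $\alpha<\alpha'<H$, gives a law with compact support in $C^\alpha$.

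**Step 1: frozen parameters.** For $p=(\lambda,y)\in\mathcal P\times\mathbb R$, put $Y(t,p)=\langle\lambda,\theta_f(t)\rangle-y$. This is $\omega(t)$ plus a deterministic function that is Lipschitz in $p$, uniformly in $t$. Fix a smooth $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$. For $0<r\le1$ set $\varphi_r=r^{-1}\varphi(\cdot/r)$ and
$$\Lambda_J^r(p)=\int_J\varphi_r(Y(t,p))\,dt=\frac1{2\pi}\int_J\int_{\mathbb R}\hat\varphi(r\xi)e^{i\xi Y(t,p)}\,d\xi\,dt .$$
We claim that, for even $n$ and $0<\beta\le\kappa$,
$$\|\Lambda_J^r(p)\|_{L^n(\mathbb P)}\le C_n|J|^{1-H},\qquad\|\Lambda_J^r(p)-\Lambda_J^{r'}(p')\|_{L^n(\mathbb P)}\le C_n|J|^{1-H-H\beta}\,d^\beta,\tag{10}$$
where $d=|p-p'|+|r-r'|$.

In the difference, the deterministic factor multiplying $e^{i\xi\omega(t)}$ is bounded by $C|\xi|^\beta d^\beta$. So the $n$-th moment is at most
$$C_nd^{n\beta}\int_{t_1<\dots<t_n\text{ in }J}\int_{\mathbb R^n}\prod_i|\xi_i|^\beta\exp\Big(-\tfrac12\operatorname{Var}\sum_i\xi_i\omega(t_i)\Big)\,d\xi\,dt .$$
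Put $v_i=\xi_i+\dots+\xi_n$. Local nondeterminism of fractional Brownian motion (Berman, 1973; Pitt, 1978) states that the variance is at least $c_n\sum_iv_i^2(t_i-t_{i-1})^{2H}$, with $t_0=0$. This remains true with $t_0=\inf J$.

The product $\prod|\xi_i|^\beta$ is bounded by a sum of at most $2^n$ products $\prod|v_i|^{e_i\beta}$, with $e_i\in\{0,1,2\}$ and $\sum e_i=n$. Integrating such a term in $v$ gives $C\prod(t_i-t_{i-1})^{-H(1+e_i\beta)}$. Since $H(1+2\beta)<1$, its time integral is at most $C|J|^{n(1-H-H\beta)}$. This proves the second bound in (10). The same computation with $\beta=0$ proves the first.

On a bounded box of parameters $(p,r)$, Kolmogorov's criterion with large $n$ now bounds the $L^n(\mathbb P)$ norm of each Hölder norm of order less than $\beta$ by $C|J|^{1-H-H\beta}$. Markov's inequality and the Borel–Cantelli lemma make this an almost sure bound for all dyadic $J$, with an arbitrarily small loss in the exponent.

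Use this once with $\beta$ small and once with $\beta=\kappa$. Almost surely, on every bounded box and for all dyadic $J$ and $r\in(0,1]$,
$$\Lambda_J^r(p)\le C|J|^{1-\alpha-\epsilon},\tag{11}$$
$$|\Lambda_J^r(p)-\Lambda_J^r(p')|\le C|J|^{1-\alpha+\nu}\quad\text{if }|p-p'|\le B|J| .\tag{12}$$

**Step 2: moving parameters, with a loss.** The rest of the proof is deterministic. Let $p(t)=(\lambda(t),y(t))$ and $x(t)=Y(t,p(t))$. We may assume that $r\le1$ in (9) and that $|x|<1$ somewhere. Then $p$ stays in a fixed box and $x$ is $\alpha$-Hölder with a fixed constant. Put $\operatorname{occ}(r)=|\{|x|\le r\}|$, and let $t_J$ denote the left endpoint of $J$.

For small $r$, use dyadic intervals of length $\tau\in(r/2,r]$. On each of them $|x(t)-Y(t,p(t_J))|\le Cr$. By (11), each contributes at most $Cr^{2-\alpha-\epsilon}$ to $\operatorname{occ}(r)$. An interval that contributes lies inside $\{|x|\le Cr^\alpha\}$, so there are at most $\operatorname{occ}(Cr^\alpha)/\tau$ of them. Lemma A.4 gives
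$$\operatorname{occ}(r)\le Cr^{1-\delta}\qquad(r>0).\tag{13}$$

**Step 3: removing the loss.** Fix a dyadic interval $J_0$ and $r\le1$. For dyadic $\tau\le|J_0|$, let
$$S_\tau=\sum_{J\subset J_0,\ |J|=\tau}\Lambda_J^r(p(t_J)),$$
where the sum is over dyadic intervals. As $\tau\to0$, $S_\tau\to\int_{J_0}\varphi_r(x(t))\,dt$.

The difference $S_\tau-S_{2\tau}$ is a sum of terms $\Lambda_J^r(p(t_J))-\Lambda_J^r(p(t_{J'}))$, where $J'$ is the parent of $J$. A term vanishes unless $J\subset\{|x|\le C(r+\tau^\alpha)\}$. By (13), at most $C(r+\tau^\alpha)^{1-\delta}/\tau$ terms remain.

- If $r\le\tau^\alpha$, then (12) bounds their sum by $C\tau^{\nu-\alpha\delta}\le C\tau^\delta$.
- If $r>\tau^\alpha$, each term is at most $C\tau^2/r^2$, since $|\varphi_r'|\le Cr^{-2}$. Their sum is at most $C\tau r^{-1-\delta}\le C\tau^{1-\alpha-\alpha\delta}\le C\tau^\delta$.

Sum over dyadic $\tau$, and bound $S_{|J_0|}$ by (11). We obtain $\int_{J_0}\varphi_r(x)\,dt\le C|J_0|^\delta$, which implies (9) for $J_0$. Any interval is covered by two dyadic intervals of comparable length. ∎

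**Lemma A.6.** *For almost every $\theta\in\mathrm{Lip}$, all $\kappa,\epsilon\in(0,1)$ and all $B$, there is $C$ with*
$$\big|\{t:|\langle\lambda(t),\theta_f(t)\rangle|<r\}\big|\le Cr^{1-\epsilon}$$
*for all $f$, all $r>0$ and all $\mathcal P$-valued paths with $\|\lambda\|_{C^{1+\kappa}}\le B$.*

*Proof.* The property is Borel as before. By countable intersection, we may fix $\kappa$ and $\epsilon$. Put $a=1/(1+\kappa)$ and $\epsilon'=\epsilon(1-a)/2$. Choose $H\in(1,2)$ with $1/H>1-\epsilon'$.

Add to every bias of $\theta^0\in\mathrm{Lip}$ the process $\omega(t)=\int_0^t(t-s)^{H-1/2}\,d\mathsf B_s$, where $\mathsf B$ is a Brownian motion. It has a Hölder continuous derivative, so conditioning again gives compact support.

Given the Brownian path up to time $s$, the variable $\omega(t)$ is Gaussian with variance $(t-s)^{2H}/(2H)$. For any deterministic path $g$, successive conditioning therefore gives
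$$\mathbb E\,|\{|\omega+g|\le r\}|^n\le n!\Big(\int_0^1\min(1,Crs^{-H})\,ds\Big)^n\le C_nr^{n/H}.\tag{14}$$

For dyadic $\tau$, put $r=\tau^{1+\kappa}$. On each interval of length $\tau$, the path $\lambda$ is within $Br$ of a tangent line. These lines are uniformly bounded affine paths in $\mathcal P$, and they have an $r$-net $\mathcal N_\tau$ of size polynomial in $1/\tau$. Replacing $\lambda$ on the interval by a nearby $\bar\lambda\in\mathcal N_\tau$ changes $\langle\lambda,\theta_f\rangle$ by at most $C_1r$. Here $C_1$ is deterministic, because $\omega$ cancels in the difference.

By (14) with large $n$ and the Borel–Cantelli lemma, almost surely
$$|\{|\langle\bar\lambda,\theta_f\rangle|\le(C_1+1)r\}|\le Cr^{1-\epsilon'}$$
for all dyadic $\tau$ and all $\bar\lambda\in\mathcal N_\tau$.

Let $x=\langle\lambda,\theta_f\rangle$ and $\operatorname{occ}(r)=|\{|x|\le r\}|$. Each dyadic interval of length $\tau$ contributes at most $Cr^{1-\epsilon'}$ to $\operatorname{occ}(r)$. Since $x$ is Lipschitz, at most $\operatorname{occ}(C\tau)/\tau$ intervals contribute. By monotonicity of $\operatorname{occ}$, we get $\operatorname{occ}(r)\le Cr^{1-a-\epsilon'}\operatorname{occ}(Cr^a)$ for all small $r$. Apply Lemma A.4. ∎

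### A.4 Proof of Theorem 3.2

Define
$$q(u)=\sum_k\Big(\sup_t|(T^k-\widetilde T^k)\widetilde X(u,t)|+|(T^k-\widetilde T^k)1(u)|\Big).$$
Each supremum is at most $|(T^k-\widetilde T^k)\widetilde G|+\int_0^1|(T^k-\widetilde T^k)\dot{\widetilde X}|\,dt$. Since $|\dot{\widetilde X}|\le1$, we have
$$\int q\le C\Delta\int m,\qquad|m-\tilde m|\le q,\qquad|z-\tilde z|\le C\big(M|X-\widetilde X|+q\big).\tag{15}$$

Let $\theta$ satisfy Lemma A.5, and put $V(u,t)=\sup_{s\le t}|X(u,s)-\widetilde X(u,s)|$. We claim that, for $J=[t_0,t_1]$,
$$m(u)\big(V(u,t_1)-V(u,t_0)\big)\le C|J|^\delta\big(MV(\cdot,t_1)+q\big)(u).\tag{16}$$

If $\tilde m(u)<m(u)/2$, then $m(u)\le2q(u)$. The left side is then at most $4|J|q(u)$, as required.

Otherwise, for $s\in[0,1]$ put $z^s=(1-s)z+s\tilde z$ and $m^s=(1-s)m+s\tilde m\ge m/2$. By (8),
$$z_f^s(u,t)=m^s(u)\,\langle\lambda^s(t),\theta_f(t)+\psi_f(t)\rangle,$$
where $\lambda^s$ is a convex combination of $\lambda_u$ and $\tilde\lambda_u$ with coefficients independent of time.

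Apply (9) with $y(t)=y_0-\langle\lambda^s(t),\psi_f(t)\rangle$ for every $y_0\in\mathbb R$. It shows that the image of Lebesgue measure on $J$ under $t\mapsto z_f^s/m^s$ has density at most $C|J|^\delta$. By AS5, for any Borel representative of $\rho'$,
$$\int_J|\rho'(z_f^s(u,t))|\,dt\le\frac{C|J|^\delta}{m(u)} .$$
Combine this with (15) and
$$|\rho(z_f)-\rho(\tilde z_f)|\le|z_f-\tilde z_f|\int_0^1|\rho'(z_f^s)|\,ds .$$
This proves (16).

Put $e(t)=\|V(\cdot,t)\|_W$. Integrating (16) and using (1) gives
$$e(t_1)\le e(t_0)+C|J|^\delta\big(e(t_1)+\Delta\big).$$
Divide $[0,1]$ into intervals with $C|J|^\delta\le1/2$. Their number depends only on $\theta$ and $R$, and $e+\Delta$ at most doubles on each. This proves (4). ∎

### A.5 Proof of Theorem 3.3

**The graphon.** Put $p=2^{2-\gamma}/8$, $c_1=p\tanh'(2)/2$ and $d_k=2^{k+4}/c_1$ for $k\ge0$. Partition $I$ into intervals $I_k^+,I_k^-$, both of length $\mu_k$ proportional to $2^{-(\gamma-1)k}$.

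Let $Q$ be the tridiagonal stochastic matrix with $Q_{k,k+1}=p$ and $Q_{k+1,k}=1/8$. Its diagonal entries are at least $3/4$, and $\mu_kd_kQ_{kj}$ is symmetric in $k,j$. Define
$$W=d_kQ_{kj}/\mu_j\quad\text{on }I_k^\pm\times I_j^\mp,$$
and $W=0$ elsewhere. Then $W$ is symmetric and has degree $d_k$ on $I_k^\pm$. So it is integrable and has the stated tail.

Let $W^{(n)}$ be $W$ with all edges at levels $k>n$ deleted. Let $G^{(n)}=\pm1/d_n$ on $I_k^\pm$. In what follows $n$ is large, and all indices and sums are restricted to levels at most $n$.

**The dynamics.** Write the weights as $(A_0,b_0,A_1,b_1)$. Suppose they are within $\sigma=1/400$ of $(0,0,-1,0)$ in $\mathrm{Lip}$. The solution for $(W^{(n)},G^{(n)})$ takes values $x_k^\pm\in[-2,2]$ on $I_k^\pm$, with
$$\dot x_k^\pm=\tanh z_k^\pm,\qquad z_k^\pm=A_0x_k^\pm+b_0+d_k\sum_jQ_{kj}(A_1x_j^\mp+b_1).$$
We have $|z_k^\pm(0)|\le3\sigma d_k$. Differentiating gives, for almost every $t$,
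$$\Big|\dot z_k^\pm/d_k+\sum_jQ_{kj}\tanh z_j^\mp\Big|\le8\sigma .\tag{17}$$

Put $e_k=x_k^+-x_k^-$. Then $z_k^+-z_k^-=A_0e_k+|A_1|d_k(Qe)_k$, a linear expression in $e$ with nonnegative coefficients. Since tanh is increasing, $e$ solves a linear system with nonnegative coefficients. Hence every $e_k$ is positive and nondecreasing, and
$$z_k^+-z_k^-\ge\tfrac12d_k(Qe)_k.\tag{18}$$

Suppose that $z_k^-\ge1$. Then $\tanh z_k^+\ge1/2$, so $\sum_jQ_{kj}\tanh z_j^+\ge3/8-1/4$. By (17), $\dot z_k^-\le-d_k/10$. It follows that $z_k^-\le1$ for all $t\ge30\sigma$. By the symmetric argument, $z_k^+\ge-1$ for these times.

Thus for $t\ge1/2$ the interval $[z_k^-,z_k^+]$ meets $[-1,1]$. By (18), with the convention $e_{n+1}=0$,
$$\dot e_k\ge\tanh'(2)\min(1,z_k^+-z_k^-)\ge c_1\min\big(1,d_k\max(e_k,e_{k+1})\big).$$

**The cascade.** At time $1/2$ we have $e_n\ge1/d_n$. Once $e_{k+1}\ge1/d_{k+1}$, we have $\dot e_k\ge c_1/2$. So $e_k\ge1/d_k$ after a further time $2/(c_1d_k)$. These times sum to at most $1/4$. Hence $\dot e_0\ge c_1$ on $[3/4,1]$, and $e_0(1)\ge c_1/4$.

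The solution on $W^{(n)}$ starting from $0$ takes equal values on $I_0^+$ and $I_0^-$. At time $1$ the two solutions are therefore at $L^1$ distance at least $\mu_0c_1/4$.

Finally, replace $W^{(n)}$ and $G^{(n)}$ by their averages over a fine uniform grid. For fixed $n$ these averages are uniformly bounded and converge in $L^1$. By Grönwall's inequality, both solutions converge in $L^1$ as well. A fine enough grid gives the required $(W_n,G_n)$, with $c=\mu_0c_1/8$. ∎

### A.6 Proof of Theorem 3.4

Let $\theta$ satisfy Lemma A.6, and fix $\epsilon\in(0,\kappa)$. The function $z(u,\cdot)$ is $Cm(u)$-Lipschitz. By AS5–AS7,
$$\frac{|T\dot X(u,t)-T\dot X(u,s)|}{m(u)}\le C\int m\min(1,m|t-s|)\le C|t-s|^\kappa .$$

In (8), replace the coordinates $X(u,t)/m(u)$ of $\lambda_u$ by zero. The resulting path $\lambda_u'$ lies in $\mathcal P$ and is bounded in $C^{1+\kappa}$, uniformly in $u$. Moreover $z_f=m\langle\lambda_u',\theta_f\rangle+O(1)$. Put
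$$k(u,t)=\sum_f\frac{m(u)}{1+|z_f(u,t)|}.$$
Lemma A.6 gives
$$\int_0^1k(u,t)\,dt\le C\sum_f\int_0^1\min\big(m(u),|\langle\lambda_u',\theta_f\rangle|^{-1}\big)\,dt\le C\int_0^{m(u)}s^{\epsilon-1}\,ds\le Cm(u)^\epsilon.\tag{19}$$

AS5 and AS6 imply
$$|\rho(z)-\rho(z')|\le\frac{C|z-z'|}{1+|z|}.$$
Indeed, use the derivative bound if $|z|\le1$ or $|z-z'|\le|z|/2$, and use boundedness otherwise.

Put $e(t)=\int m|X(t)-\widetilde X(t)|$. By AS7, $T|X-\widetilde X|\le C_Wme$. The bounds (15) used no property of the weights other than boundedness, so they give
$$m|\dot X-\dot{\widetilde X}|\le Cm|X-\widetilde X|+Ck\,(me+q).$$
Let $\Gamma\ge1$. Use this estimate where $m\le\Gamma$, and use $|\dot X-\dot{\widetilde X}|\le2$ elsewhere. By (15), (19) and $\int_{\{m>\Gamma\}}m\le C\Gamma^{-\kappa}$,
$$e(t)\le C\big(\Gamma^\epsilon\eta+\Gamma^{-\kappa}\big)+C\int_0^t\Big(1+\int_Im(u)k(u,s)\,du\Big)e(s)\,ds .$$
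By (19), the coefficient of $e(s)$ has time integral at most $C\int m^{1+\epsilon}<\infty$. Grönwall's inequality yields
$$\sup_te(t)\le C(\Gamma^\epsilon\eta+\Gamma^{-\kappa}).$$
Take $\Gamma=\eta^{-1/\kappa}$, or let $\Gamma\to\infty$ if $\eta=0$. This gives $\sup_te(t)\le C\eta^{1-\epsilon/\kappa}$. Since $\epsilon$ can be arbitrarily small, (5) follows. ∎
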